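# Lipschitz Constants and Continuity in Near-Best Uniform Approximation by Quasi-Convex and Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^n$ be convex with nonempty interior, and let $0\le\varepsilon\le1$. We study operators that assign to each bounded function on $S$ a quasi-convex (convex) function whose uniform error is at most $1+\varepsilon$ times the least possible. For $\varepsilon=0$, Ubhaya constructed such an operator with Lipschitz constant at most 2. We show that the least constant is $2-\varepsilon$ in the quasi-convex problem. In the convex problem we find it exactly whenever $S$ contains no line; for small $\varepsilon$ it is $1+(\sqrt{1+\varepsilon}-\sqrt{2\varepsilon/n})^2$. For $\varepsilon>0$ we also construct operators with Lipschitz constant $O(1/\varepsilon)$ that enlarge the modulus of continuity by a factor $O(1/\varepsilon)$, uniformly in $S$ and $n$. When data and approximants are required to be continuous, the optimal constant, in the worst case over compact $S$ of all dimensions, is $2/\varepsilon+O(1)$ for quasi-convex and $1/\varepsilon+O(1)$ for convex functions. Continuous best approximations need not exist.

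## 1. Introduction

This article determines how accuracy, stability and continuity limit one another in uniform approximation by quasi-convex and convex functions. Ubhaya [11] proved that a shifted greatest minorant is a best approximation that depends on the data with Lipschitz constant at most 2. We extend his theorem to an exact formula for the optimal constant as a function of the permitted error, assuming in the convex problem that the domain contains no line. His operator can turn continuous data into a discontinuous fit. We therefore also construct Lipschitzian near-best operators that preserve moduli of continuity up to a factor independent of the domain.

Let $S\subset\mathbb R^n$, $n\ge1$, be convex with nonempty interior. Any convex set with more than one point has this form in its affine hull. Let $B$ be the space of bounded real functions on $S$ with the supremum norm $\|\cdot\|$, and let $K\subset B$ consist of the quasi-convex (convex) functions. Recall that $k$ is quasi-convex if all the sets $\{k<\alpha\}$ are convex. For $f\in B$, let $\Delta(f)$ be its distance to $K$, let $\bar f$ be its greatest minorant in $K$, and put
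$$\omega(f,r)=\sup\{|f(x)-f(y)|:x,y\in S,\ |x-y|\le r\}.$$
Throughout, $0\le\varepsilon\le1$ and $\lambda=1+\varepsilon$. An *$\varepsilon$-selection* is a map $T:B\to K$ such that
$$\|f-Tf\|\le\lambda\Delta(f)\quad\text{for all }f.\tag{1.1}$$
It fixes every element of $K$, so its least Lipschitz constant $C(T)$ is at least 1. It is *optimal* if no $\varepsilon$-selection has a smaller constant. The operator of [11] is the $0$-selection $f\mapsto\bar f+\Delta(f)$.

In Section 3 we show that the optimal constant for quasi-convex functions is $2-\varepsilon$ on every $S$. In Section 4 we show that for convex functions, if $S$ contains no line, it is $1+c_n(\varepsilon)$, where
$$c_n(\varepsilon)=\begin{cases}\big(\sqrt{1+\varepsilon}-\sqrt{2\varepsilon/n}\big)^2,&0\le\varepsilon\le\varepsilon_n,\\[1mm] \dfrac{n}{n+1}(1-\varepsilon),&\varepsilon_n\le\varepsilon\le1,\end{cases}\qquad \varepsilon_n=\frac{n}{2(n+1+\sqrt n)^2-n}.\tag{1.2}$$
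Thus a small loss $\varepsilon$ in accuracy lowers the constant 2 by about $2\sqrt{2\varepsilon/n}$.

For $\varepsilon>0$, each of these sections also gives, on every $S$, an $\varepsilon$-selection $R$ with
$$C(R)\le15/\varepsilon,\qquad \omega(Rf,r)\le(9/\varepsilon)\,\omega(f,r)\quad(f\in B,\ r>0).\tag{1.3}$$
So a single operator preserves uniform continuity, Lipschitz continuity and every Hölder exponent. Both constructions of $R$ use a family of minorants introduced in Section 2. In Section 5 we show that the order $1/\varepsilon$ is necessary in both estimates, and we find the worst-case Lipschitz constant for continuous approximants up to an absolute additive term. We also give continuous functions that have no continuous best approximation.

Optimal selections on an interval were studied in [9, 10]. The lower bounds in [11] are also proved on intervals. Conditions for Lipschitzian selections in spaces of continuous functions are given in [12]. The nonexpansive operators $f\mapsto\bar f$, which are $1$-selections, appear in [11] and are used for estimation in [2]. Laraki [5] showed that, on a compact $S$, the convex envelope preserves continuity exactly when the set of faces of $S$ is closed, and preserves Lipschitz continuity uniformly exactly when $S$ is a polytope. No such restriction is needed for (1.3). Al'brecht [1] studied $\varepsilon$-selections onto finite-dimensional subspaces and found the order $1/\varepsilon$ in $C[0,1]$. Here $K$ is in general infinite-dimensional, and in the quasi-convex problem it is not convex.

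Several of our tools have precedents. Infimal formulas for Lipschitz functions go back to McShane [7]. Lipschitz retractions onto spaces of continuous functions, without shape constraints, are due to Lindenstrauss [6]. The averaging in Section 4 resembles Isbell's integration of nested convex hulls; see [3, Section 2]. The domains in Section 5 are built from a classical type of example with a discontinuous convex envelope; cf. [4].

## 2. Preliminaries

The results of this section apply to both problems.

The set $K$ is closed under adding constants and under suprema of nonempty families that are uniformly bounded above. We use the following facts from [11], valid for all $f,h\in B$:
$$0\le f-\bar f\le2\Delta(f),\qquad\|\bar f-\bar h\|\le\|f-h\|,\qquad|\Delta(f)-\Delta(h)|\le\|f-h\|.\tag{2.1}$$

For $0\le L<\infty$, put
$$e_L(f)=\tfrac12\sup\{f(x)-f(y)-L|x-y|:x,y\in S\}.$$
This quantity is nonnegative, and it is nonincreasing and lower semicontinuous in $L$. Also $|e_L(f)-e_L(h)|\le\|f-h\|$.

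**Proposition 2.1.** *Let $f,F\in B$ and $A,\kappa\ge0$. Suppose that for every $L\ge0$ there is an $AL$-Lipschitz function $g$ with $0\le F-g\le\kappa e_L(f)$. Then $\omega(F,r)\le(A+\kappa/2)\,\omega(f,r)$ for all $r>0$. If $f$ is $L$-Lipschitz, then $F$ is $AL$-Lipschitz.*

*Proof.* Take $L=\omega(f,r)/r$. Subdividing the segment $[x,y]$ gives $f(x)-f(y)\le(1+|x-y|/r)\,\omega(f,r)$, so $e_L(f)\le\omega(f,r)/2$. Now use $\omega(F,r)\le ALr+\kappa e_L(f)$. The last assertion holds because $e_L(f)=0$ for $L$-Lipschitz $f$. ∎

For $0\le M<\infty$, let $f_M$ be the supremum of the $M$-Lipschitz members of $K$ lying below $f$. It is itself $M$-Lipschitz. Put $f_\infty=\bar f$. Then $f_M\in K$, $f_M$ is nondecreasing in $M\in[0,\infty]$, and $h_M\le f_M+\|f-h\|$. In each problem we shall find constants $A,\mu\ge1$ such that
$$f-f_{AL}\le2\mu\big(\Delta(f)+e_L(f)\big)\qquad(f\in B,\ 0\le L<\infty).\tag{2.2}$$

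**Proposition 2.2.** *Assume (2.2). For $v\ge0$, let $L(f,v)$ be the least $L$ with $e_L(f)\le v$, or $\infty$ if there is none, and put $f^v=f_{AL(f,v)}$. Then:*

(a) *$f^v\in K$ is nonincreasing in $v$, and $0\le f-f^v\le2\mu(\Delta(f)+v)$;*

(b) *$h^{v+\delta}\le f^v+\delta$ whenever $\|f-h\|\le\delta$;*

(c) *$f^v$ is $AL$-Lipschitz whenever $v\ge e_L(f)$.*

*Proof.* Lower semicontinuity makes $L(f,v)$ well defined, and it is nonincreasing in $v$. The estimate in (a) follows from (2.2) if $L(f,v)$ is finite, and from (2.1) otherwise. For (b), $e_L(f)\le v$ implies $e_L(h)\le v+\delta$, so $L(h,v+\delta)\le L(f,v)$. For (c), note that $L(f,v)\le L$. ∎

## 3. Approximation by Quasi-Convex Functions

Here $K$ is the set of bounded quasi-convex functions. We begin by constructing Lipschitz minorants.

**Theorem 3.1.** *For every $\eta>0$, inequality (2.2) holds with $\mu=1+\eta$ and $A=1+1/\eta$.*

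*Proof.* If $L=0$, then $f-f_0=f-\inf f\le2e_0(f)$. Let $L>0$ and $M=AL$. Take any $H>2\mu(\Delta(f)+e_L(f))$ and put $r=H/M$. Since $Lr=H\eta/\mu$, we have $2\Delta(f)+2e_L(f)+Lr<H$. Also $f(x)\le\bar f(y)+2\Delta(f)+2e_L(f)+L|x-y|$ for $x,y\in S$. Hence, for $x\in S$ and real $\alpha$,
$$\operatorname{dist}(x,\{\bar f<\alpha\})\le r\quad\Longrightarrow\quad f(x)<\alpha+H.\tag{3.1}$$

Fix $s\in S$. For $j\ge1$, let
$$\alpha_j=f(s)-jH,\qquad Q_j=\{\bar f<\alpha_j\},\qquad d_j=\operatorname{dist}(\cdot,Q_j),$$
with $d_j=\infty$ if $Q_j$ is empty. Put $Q_0=S$. The sets $Q_j$ are convex, decreasing and eventually empty. By (3.1), $d_1(s)>r$, and $d_j(x)\le r$ implies $x\in Q_{j-1}$. Define
$$g=\alpha_1-M\sum_{j\ge1}(r-d_j)_+ .$$
The sum is finite, so $g$ is bounded and continuous. Moreover $g(s)=f(s)-H$.

On $Q_{j-1}\setminus Q_j$, the terms of index less than $j$ equal $r$ and those of index greater than $j$ vanish. On this set, therefore, $g$ agrees with
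$$g_j=\alpha_{j+1}+M\min\{r,d_j\},$$
and $\alpha_{j+1}\le g\le\alpha_j\le\bar f$. Thus $g\le f$ on $S$. It also follows that $g\le\alpha_{j+1}=g_j$ on $Q_j$, and $g\ge\alpha_j=g_j$ off $Q_{j-1}$. So on all of $S$ the truncation of $g$ to $[\alpha_{j+1},\alpha_j]$ is $g_j$, which is quasi-convex and $M$-Lipschitz.

For $\alpha_{j+1}<\beta\le\alpha_j$ we have $\{g<\beta\}=\{g_j<\beta\}$, and for $\beta>\alpha_1$ we have $\{g<\beta\}=S$. Hence $g\in K$. By the intermediate value theorem, any segment in $S$ can be cut into finitely many pieces such that the values of $g$ at the two ends of each piece lie in one interval $[\alpha_{j+1},\alpha_j]$. Adding the Lipschitz estimates for the corresponding $g_j$ shows that $g$ is $M$-Lipschitz.

Therefore $f_M(s)\ge f(s)-H$. Letting $H$ decrease to its lower bound completes the proof. ∎

**Theorem 3.2.** (i) *For $0\le\varepsilon\le1$, the operator $Tf=\bar f+(1-\varepsilon)\Delta(f)$ is an optimal $\varepsilon$-selection, and $C(T)=2-\varepsilon$.*

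(ii) *Let $0<\eta<\varepsilon\le1$, $A=1+1/\eta$ and $\kappa=2\lambda(1+\eta)/(\varepsilon-\eta)$. There is an $\varepsilon$-selection $R$ such that*
$$C(R)\le2+\varepsilon+\kappa,\qquad\omega(Rf,r)\le(A+\kappa/2)\,\omega(f,r)\quad(f\in B,\ r>0).$$
*The choice $\eta=\varepsilon/2$ gives (1.3).*

*Proof.* (i) By (2.1), $T$ satisfies (1.1) and $C(T)\le2-\varepsilon$.

Let $T'$ be any $\varepsilon$-selection. Take distinct $y,y'\in S$ with midpoint $z$, and an affine function $\ell$ with $\ell(y)=-1$ and $\ell(y')=1$. Put
$$f=2(1-|\ell|)_+,\qquad k=\min\{1,\max\{-1,1+2\ell\}\}.$$
Then $k\in K$, $\|f-k\|\le1$ and $k(y)=-1$. As $T'k=k$, we get $T'f(y)\le C(T')-1$. By symmetry the same bound holds at $y'$, and by quasi-convexity it holds at $z$. But $\Delta(f)\le1$, so $T'f(z)\ge2-\lambda$. Hence $C(T')\ge2-\varepsilon$.

(ii) Apply Proposition 2.2 with $\mu=1+\eta$. Put $\theta=(\varepsilon-\eta)/\mu$, so that
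$$\mu(1+\theta)=\lambda,\qquad\kappa=2\lambda/\theta=2\mu(1+1/\theta).$$
Define
$$\Phi_v(f)=f^v+\min\{\lambda\Delta(f),\ \kappa v-\lambda\Delta(f)\},\qquad Rf=\sup_{v\ge0}\Phi_v(f).$$
Write $\Delta=\Delta(f)$. Proposition 2.2(a) gives
$$f-\lambda\Delta\le\Phi_{\theta\Delta}(f)\le Rf\le f+\lambda\Delta.\tag{3.2}$$
Thus $Rf\in K$, and $R$ is an $\varepsilon$-selection.

Let $\delta=\|f-h\|$ and $C=1+\lambda+\kappa$. For $v\ge\delta$, Proposition 2.2(b) and (2.1) give $\Phi_v(h)\le\Phi_{v-\delta}(f)+C\delta$. For $v<\delta$,
$$\Phi_v(h)\le h+\kappa\delta-\lambda\Delta(h)\le f-\lambda\Delta+C\delta\le Rf+C\delta.$$
So $Rh\le Rf+C\delta$, and by symmetry $C(R)\le C$.

Finally, fix $L$ and put $e=e_L(f)$ and $g=\sup_{v\ge e}\Phi_v(f)$. Then $g\le Rf$, and $g$ is $AL$-Lipschitz by Proposition 2.2(c). If $e\le\theta\Delta$, then $g\ge f-\lambda\Delta$ by (3.2), so for $v<e$,
$$\Phi_v(f)\le f-\lambda\Delta+\kappa e\le g+\kappa e.$$
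If $e>\theta\Delta$, then
$$g\ge f^e+\lambda\Delta\ge f+\lambda\Delta-2\mu(\Delta+e)\ge Rf-\kappa e.$$
In both cases $0\le Rf-g\le\kappa e$, and Proposition 2.1 applies. For $\eta=\varepsilon/2$ we have $\kappa\le12/\varepsilon$ and $A\le3/\varepsilon$, which gives (1.3). ∎

## 4. Approximation by Convex Functions

Now let $K$ be the set of bounded convex functions, and let $c_n(\varepsilon)$ be given by (1.2).

**Theorem 4.1.** (i) *For $0\le\varepsilon\le1$ there is an $\varepsilon$-selection $T$ with $C(T)\le1+c_n(\varepsilon)$. If $S$ contains no line, then equality holds and $T$ is optimal. For $\varepsilon=0$, the same is true whenever $S\ne\mathbb R^n$.*

(ii) *For $0<\varepsilon\le1$ there is an $\varepsilon$-selection $R$ such that*
$$C(R)\le\frac1\varepsilon+6+5\varepsilon,\qquad\omega(Rf,r)\le\Big(2+\frac1{2\varepsilon}\Big)\omega(f,r)\quad(f\in B,\ r>0).$$
*If $f$ is $L$-Lipschitz, so is $Rf$.*

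Both halves of (i) will be reduced to the following numerical inequality.

**Proposition 4.1.** *Let $c\ge0$. The inequality*
$$\sum_{i=0}^n\alpha_i\min\Big\{\lambda,\frac c{1-\alpha_i}\Big\}\ge1-\varepsilon\tag{4.1}$$
*holds for all $\alpha_0,\dots,\alpha_n\in[0,1)$ with sum 1 if and only if $c\ge c_n(\varepsilon)$.*

*Proof.* Inequality (4.1) says that for every set $J$ of indices,
$$\lambda\Big(1-\sum_J\alpha_i\Big)+c\sum_J\frac{\alpha_i}{1-\alpha_i}\ge1-\varepsilon.$$
The function $\alpha/(1-\alpha)$ is convex and vanishes at 0. If $J$ contains all indices, the worst case is that of equal weights, and the condition is $c\ge\frac n{n+1}(1-\varepsilon)$.

If $|J|\le n$ and $\sum_J\alpha_i=nt$, the second sum is at least $nt/(1-t)$, with equality for $n$ weights equal to $t$. The case $t=0$ imposes nothing. Put $w=\sqrt{2\varepsilon/\lambda}$, so that $1-\varepsilon=\lambda(1-w^2)$. The remaining conditions amount to
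$$c\ge\sup_{0<t<1/n}\lambda(1-t)\Big(1-\frac{w^2}{nt}\Big).$$
For $w>1/\sqrt n$, this supremum is $(1-1/n)(1-\varepsilon)$, which does not exceed the first bound. For $w\le1/\sqrt n$, it is $\lambda(1-w/\sqrt n)^2$. To compare the two bounds in this case, use
$$n(n+1)\Big[\Big(1-\frac w{\sqrt n}\Big)^2-\frac{n(1-w^2)}{n+1}\Big]=\big[(n+1+\sqrt n)w-\sqrt n\big]\big[(n+1-\sqrt n)w-\sqrt n\big].$$
The last factor is nonpositive for $w\le1/\sqrt n$. The preceding factor changes sign at $w=\sqrt n/(n+1+\sqrt n)<1/\sqrt n$, that is, at $\varepsilon=\varepsilon_n$. The larger of the two bounds is therefore $c_n(\varepsilon)$. ∎

We also need two facts about convex combinations $z=\sum_{i=0}^n\alpha_is_i$ of points of $S$. For $h\in B$, the value $\bar h(z)$ is the infimum of $\sum\alpha_ih(s_i)$ over all such representations of $z$ [8, Corollary 17.1.5]. Consequently, by (2.1),
$$h(z)-\sum\alpha_ih(s_i)\le2\Delta(h).\tag{4.2}$$

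*Proof of Theorem 4.1.* *Construction of $T$.* Let $c=c_n(\varepsilon)$, and define
$$Uf(s)=\inf_{h\in B}\{h(s)+\lambda\Delta(h)+(1+c)\|f-h\|\},\qquad Tf=\overline{Uf}.$$
Then $f\le Uf\le f+\lambda\Delta(f)$, and $U$ is $(1+c)$-Lipschitz. By (2.1), $C(T)\le1+c$ and $Tf\le f+\lambda\Delta(f)$. It remains to prove that
$$\sum\alpha_iUf(s_i)\ge f(z)-\lambda\Delta(f)\tag{4.3}$$
for every convex combination $z=\sum_{i=0}^n\alpha_is_i$.

Let $d=f(z)-\sum\alpha_if(s_i)$. If $d\le0$, then (4.3) follows from $Uf\ge f$. Suppose $d>0$, so that all $\alpha_i<1$. Fix $i$ and $h\in B$, and put
$$r=\|f-h\|,\qquad b=h(s_i)-f(s_i)+r\ge0,\qquad m_i=\min\{\lambda,c/(1-\alpha_i)\}.$$
By (4.2), $2\Delta(h)\ge d-r-(1-\alpha_i)r-\alpha_i(b-r)$, that is,
$$d/2\le\Delta(h)+(1-\alpha_i)r+\alpha_ib/2.$$
Multiplying by $m_i\le2$, we obtain
$$m_id/2\le\lambda\Delta(h)+cr+b=h(s_i)+\lambda\Delta(h)+(1+c)r-f(s_i).$$
Hence $Uf(s_i)\ge f(s_i)+m_id/2$. Now (4.1) gives
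$$\sum\alpha_iUf(s_i)\ge f(z)-d+(1-\varepsilon)d/2=f(z)-\lambda d/2.$$
Since $d\le2\Delta(f)$, this proves (4.3).

*Optimality when $S$ contains no line.* Let $T'$ be an $\varepsilon$-selection with $C(T')=1+c'<\infty$. Take an $n$-simplex $\Sigma\subset S$ with vertices $s_i$ and barycentric coordinates $b_i$. Let $\alpha_0,\dots,\alpha_n$ be positive with sum 1, and let $z=\sum\alpha_is_i$. On $\Sigma$, put
$$f=2\min_j\frac{b_j}{\alpha_j},\qquad r_i=\frac1{1-\alpha_i},\qquad k_i=r_i(1-2b_i).$$
Then $0\le f\le2$, $f(z)=2$, $f(s_i)=0$ and $k_i(s_i)=-r_i$. Also
$$0\le f\le2\,\frac{\sum_{j\ne i}b_j}{\sum_{j\ne i}\alpha_j}=k_i+r_i,\qquad k_i\le r_i,$$
so $|f-k_i|\le r_i$ on $\Sigma$.

We extend these functions to $S$. The closure of $S$ contains no line, so its recession cone is pointed. Choose a linear function $\ell$ with $\ell(v)\le-2|v|$ on that cone. Then $|s|+\ell(s)$ is bounded above on $S$. Otherwise a limit of vectors $s/|s|$, with $|s|\to\infty$, would be a unit recession vector $v$ with $\ell(v)\ge-1$.

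Let $M$ be a common Lipschitz constant of $f,k_0,\dots,k_n$. For $g$ equal to any of these functions or to the constant 1, put
$$Eg(s)=\max\Big\{-N,\ M\ell(s)+\min_{y\in\Sigma}\big(g(y)+M|s-y|\big)\Big\},\qquad s\in S.$$
Each $Eg$ is bounded, and it is convex if $g$ is convex. The map $E$ does not increase uniform distances. For a sufficiently large common $N$, we have $Eg=g+M\ell$ on $\Sigma$.

In particular, $\Delta(Ef)\le\|Ef-E1\|\le1$. So the convex function $p=T'(Ef)-M\ell$ satisfies $p(z)\ge1-\varepsilon$ and $p(s_i)\le\lambda$. Since $T'(Ek_i)=Ek_i$, also
$$p(s_i)\le-r_i+(1+c')r_i=c'/(1-\alpha_i).$$
The inequality $p(z)\le\sum\alpha_ip(s_i)$ now gives (4.1) with $c'$ for all positive weights, and by continuity for all admissible weights. By Proposition 4.1, $c'\ge c_n(\varepsilon)$.

*Optimality when $\varepsilon=0$ and $S\ne\mathbb R^n$.* We adapt the example of [9, 11]. As $S$ lies in a half-space, there are an affine function $\ell$ and $y\in S$ with $\sup_S\ell=1$ and $\ell(y)=0$. Take $q\in S$ and $t$ with $0<t<\ell(q)$, and let $z\in[y,q]$ satisfy $\ell(z)=t$. The function $f=\min\{1,\ell_+/t\}$ lies between $\ell_+$ and $\ell_++1-t$, so $\Delta(f)\le(1-t)/2$.

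For a $0$-selection $T'$, the function $g=T'f$ thus satisfies $g(y)\le(1-t)/2$ and $g(z)\ge(1+t)/2$. Convexity gives $g(q)\ge\frac12+\ell(q)-t/2$. Comparing $f$ with the constant $\frac12$, we get $C(T')\ge2\ell(q)-t$. Let $\ell(q)\to1$ and $t\to0$ to obtain $C(T')\ge2$. This completes (i).

*Construction of $R$.* The function $x\mapsto\inf_{y\in S}(\bar f(y)+L|x-y|)$ is convex and $L$-Lipschitz, and it lies between $f-2\Delta(f)-2e_L(f)$ and $f$. Thus (2.2) holds with $A=\mu=1$. With $f^v$ from Proposition 2.2, $\Delta=\Delta(f)$ and $a=2\varepsilon\Delta$, define
$$Rf=\lambda\Delta+\int_0^1f^{a\tau}\,d\tau.$$
The integral exists pointwise by monotonicity and is a convex function. By Proposition 2.2(a), it lies between $f-2\Delta-a=f-2\lambda\Delta$ and $f$. So $R$ is an $\varepsilon$-selection.

Let $\delta=\|f-h\|$, $a'=2\varepsilon\Delta(h)$ and $\rho=(1+2\varepsilon)\delta$. Set $f^v=f$ for $v<0$. For $0\le\tau\le1$ we have $a'\tau\ge a\tau-\rho+\delta$, and hence
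$$h^{a'\tau}\le f^{a\tau-\rho}+\delta.$$
This follows from Proposition 2.2(a),(b) if $a\tau\ge\rho$, and from $h\le f+\delta$ otherwise. If $a>0$, then
$$\int_0^1(f^{a\tau-\rho}-f^{a\tau})\,d\tau=\frac1a\int_{-\rho}^0(f^v-f^{v+a})\,dv\le\frac\rho a(f-f^a)\le\rho\Big(\frac1\varepsilon+2\Big).$$
If $a=0$, then $f^0=f$ and the first integral vanishes. Consequently
$$Rh-Rf\le\big(\lambda+1+(1+2\varepsilon)^2/\varepsilon\big)\delta=(1/\varepsilon+6+5\varepsilon)\delta,$$
and symmetry gives the bound on $C(R)$.

Finally, fix $L$ and put $e=e_L(f)$. The function $g=\lambda\Delta+\int_0^1f^{\max\{a\tau,e\}}d\tau$ is $L$-Lipschitz. Its integrand differs from that of $Rf$ only where $a\tau<e$, and there by at most $2(\Delta+e)$. The measure $m$ of this set satisfies $m\le1$ and $am\le e$. Hence
$$0\le Rf-g\le2m(\Delta+e)\le(1/\varepsilon+2)e.$$
Proposition 2.1 gives the remaining assertions. ∎

For $\varepsilon=0$ we have $c=1$ and $Uf=f+\Delta(f)$, so $T$ is the operator of [11]. The exception $S=\mathbb R^n$ is necessary. There $K$ consists of the constants, and the best approximation $(\sup f+\inf f)/2$ is nonexpansive.

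## 5. Two Problems on Continuous Functions

Let $S$ be compact, and let $B_c\subset B$ be the subspace of continuous functions. Let $C_\varepsilon(S)$ be the infimum of the Lipschitz constants of maps $T:B_c\to K\cap B_c$ satisfying (1.1). Let $C_\varepsilon^*$ be the supremum of $C_\varepsilon(S)$ over compact convex sets of all dimensions. By Theorems 3.2(ii) and 4.1(ii), the distance from any $f\in B_c$ to $K\cap B_c$ equals $\Delta(f)$.

For $x=(\xi_1,\xi_2)\in\mathbb R^2$, let $\gamma(x)=|x|^2/\xi_1$ if $\xi_1>0$, let $\gamma(0)=0$, and let $\gamma=\infty$ elsewhere. This function is convex, lower semicontinuous and positively homogeneous, and $\gamma(x)\ge|x|$. The set $\{\gamma=1\}$ is a circle through the origin with the origin removed, so it contains arbitrarily small vectors. Put $\Gamma=\sum_{i=1}^m\gamma(x_i)$ and
$$S_m=\{(x_1,\dots,x_m,t):\Gamma+|t|\le1\}\subset\mathbb R^{2m+1},\qquad S'=S_1\times[0,1]\subset\mathbb R^4.$$
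These sets are compact and convex. Points of $S'$ are written $(x,t,y)$. The function $u=\min\{1,2-2|t|\}$ satisfies $0\le\Gamma\le u\le1$. It equals 1 for $|t|\le\frac12$ and 0 for $t=\pm1$.

**Theorem 5.1.** *Let $0<\varepsilon\le1$. For quasi-convex functions,*
$$2/\varepsilon-3\le C_\varepsilon(S')\le C^*_\varepsilon\le2/\varepsilon+5.$$
*For convex functions,*
$$1/\varepsilon-1\le C^*_\varepsilon\le1/\varepsilon+11,$$
*and $C_\varepsilon(S_m)\ge\dfrac m{(m+1)\varepsilon}-\varepsilon$ when $\varepsilon<\frac12$.*

*Proof.* The upper bounds follow from Theorem 3.2(ii), with $\eta\to0$, and from Theorem 4.1(ii). For the lower bounds, let $T:B_c\to K\cap B_c$ satisfy (1.1) with Lipschitz constant $C$, and let $\zeta>0$. Since $T$ fixes constants, $C\ge1$. So we may assume $\varepsilon<1$ in the first problem and $\varepsilon<\frac12$ in the second.

*Quasi-convex functions on $S'$.* Choose $\delta>\varepsilon/2$, $\alpha>0$ and $\beta$ with $\alpha+2\delta<\beta<1$. Put
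$$\sigma=1+2\delta,\qquad\varphi=\alpha\min\{1,y/(1-\beta)\},\qquad f=\sigma(u-\tfrac12)+\varphi.$$
As $\varphi\in K$, we have $\Delta(f)\le\sigma/2$. Thus $Tf\le\varepsilon\sigma/2$ at $(0,\pm1,0)$, and hence at the origin. Since $Tf$ is continuous, there is a point $q=(x,0,0)$ with $\gamma(x)=1$ and $Tf(q)\le\varepsilon\sigma/2+\zeta$.

Let $p=(0,0,1)$ and $z=\beta q+(1-\beta)p$. The set $\{|t|<\frac12,\ \gamma>\alpha+2\delta\}$ is open in $S'$ and contains $z$. Choose a continuous $\chi:S'\to[0,1]$ that vanishes off this set and has $\chi(z)=1$. Put
$$h=u-\tfrac12+\varphi+2\delta\chi.$$
Since $u=1$ wherever $\chi\ne0$, we have $\|f-h\|\le\delta$. The quasi-convex function $k=\max\{\gamma,\varphi\}$ satisfies $\varphi+2\delta\chi\le k\le u+\varphi$. Therefore $\Delta(h)\le\|h-k\|\le\frac12$.

Let $g=Th$. Using the points $(0,\pm1,1)$, we find
$$g(p)\le\alpha+\varepsilon/2<\alpha+2\delta-\varepsilon/2\le g(z).$$
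Quasi-convexity forces $g(q)\ge g(z)$. Hence
$$C\delta\ge Th(q)-Tf(q)\ge\alpha+2\delta-\varepsilon/2-\varepsilon\sigma/2-\zeta.$$
Let $\zeta\to0$, $\alpha+2\delta\to1$ and $\delta\to\varepsilon/2$. This gives $C\ge2/\varepsilon-2-\varepsilon$.

*Convex functions on $S_m$.* Let $\delta=\varepsilon/m$, choose $\beta$ with $2\delta<\beta<1/m$, and put $\sigma_j=1+2(m-j)\delta$. The sets $V_j=\{|t|<\frac12,\ \Gamma>2j\delta\}$ are open in $S_m$. We construct points $z_j$ and continuous functions
$$f_j=\sigma_j(u-\tfrac12)+2\delta\sum_{i=1}^j\chi_i,\qquad j=0,\dots,m,$$
where $0\le\chi_i\le1$, $\chi_i=0$ off $V_i$, and $\chi_1=\dots=\chi_j=1$ near $z_j$ in $S_m$.

Start with $z_0=0$. Given $f_{j-1}$, choose $q_j\in S_m$ whose only nonzero component is $x_j$, with $\gamma(x_j)=1$. Take it so small that
$$Tf_{j-1}(q_j)\le Tf_{j-1}(0)+\zeta$$
and that $\chi_1,\dots,\chi_{j-1}$ equal 1 near $z_j=z_{j-1}+\beta q_j$. Since $\Gamma(z_j)=j\beta\in(2j\delta,1)$, the point $z_j$ lies in $V_j$. So $\chi_j$ can be chosen as required.

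We have $2\delta\sum_{i\le j}\chi_i\le\Gamma$, as is seen at each point by considering the largest index $i$ with $\chi_i\ne0$. Together with $\Gamma\le u\le1\le\sigma_j$, this gives
$$\Delta(f_j)\le\|f_j-\sigma_j\Gamma\|\le\sigma_j/2.$$
Convexity between the two points with $t=\pm1$ yields $Tf_j(0)\le\varepsilon\sigma_j/2$. Also $f_j-f_{j-1}=\delta(1-2u+2\chi_j)$ has norm at most $\delta$. Thus $g=Tf_m$ satisfies
$$g(0)\le\varepsilon/2,\qquad g(q_j)\le\varepsilon/2+\zeta+(C+\varepsilon)(m-j+1)\delta.$$
On the other hand, $f_m(z_m)=\frac12+2\varepsilon$, so $g(z_m)\ge3\varepsilon/2$. Since $z_m=\beta\sum q_j$ and $m\beta<1$, convexity gives
$$\varepsilon\le\zeta+\beta(C+\varepsilon)\,\varepsilon(m+1)/2.$$
Let $\zeta\to0$ and $\beta\to2\varepsilon/m$ to obtain the bound for $S_m$. Letting $m\to\infty$ gives the bound for $C_\varepsilon^*$. ∎

The same examples show that the factor multiplying $\omega(f,r)$ in (1.3) must have order $1/\varepsilon$, even if $R$ is not required to be Lipschitzian. In the first example, $Rh(q)-Rh(0)\ge\alpha+2\delta-\varepsilon$, while $\omega(h,|q|)\le2\delta+O(|q|)$. In the second, with $m=1$, we have $Rf_1(q_1)-Rf_1(0)\ge\varepsilon/\beta$, while $\omega(f_1,|q_1|)\le2\varepsilon+2|q_1|$. Let $q,q_1\to0$ and then pass to the limits above. For $\varepsilon<\frac12$, the factor is at least $1/\varepsilon-1$ and $1/(4\varepsilon)$, respectively.

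At $\varepsilon=0$ the obstruction already appears for a single function.

**Theorem 5.2.** (i) *There is a Lipschitz function on $S'\subset\mathbb R^4$ that has no continuous best quasi-convex approximation.*

(ii) *On any convex $S$, every bounded $L$-Lipschitz function has an $L$-Lipschitz best convex approximation. However, let $\Omega$ be continuous, increasing and concave on $[0,\infty)$, with $\Omega(0)=0$ and $\Omega(r)/r\to\infty$ as $r\to0$. Then some $f$ on $S_1\subset\mathbb R^3$ with $\omega(f,r)\le\Omega(r)+2r$ has no continuous best convex approximation.*

*Proof.* (i) Put $\varphi=\min\{y,\frac14\}$, $\psi=(|x|^2-\xi_1/4)_+$ and $f=u-\frac12+\varphi+\psi$. Then $f$ is Lipschitz on $S'$. Since $\psi=\xi_1(\gamma-\frac14)_+$ and $0\le\xi_1\le1$, we have $\varphi+\psi\le\max\{\gamma,\varphi\}\le u+\varphi$. Thus $\Delta(f)\le\frac12$.

As before, a best approximation $g$ satisfies $g(0)\le0$ and $g(p)\le\frac14$, where $p=(0,0,1)$. Let $q=(x,0,0)$ with $\gamma(x)=1$. At the midpoint of $p$ and $q$ we have $\psi>0$, so $g>\frac14$ there. Hence $g(q)>\frac14$. Such points $q$ accumulate at the origin, so $g$ is discontinuous.

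(ii) Inequality (2.2), with $A=\mu=1$, shows that $f_L+\Delta(f)$ is a best approximation when $f$ is $L$-Lipschitz.

For the second assertion, put
$$\psi(x)=\inf_{x'\in\mathbb R^2}\{\gamma(x')+\Omega(|x-x'|)\},\qquad f=u-\tfrac12+\psi.$$
The bound on $\omega(f,r)$ follows from the subadditivity of $\Omega$. Since $0\le\psi\le\gamma\le u$ on $S_1$, we have $\Delta(f)\le\|f-\gamma\|\le\frac12$. So every best approximation $g$ has $g(0)\le0$.

Fix $x$ with $\gamma(x)=1$, and let $G=|\nabla\gamma(x)|$. Convexity and homogeneity give $\gamma(x')\ge\beta-G|x'-\beta x|$ for all $x'$ and all $\beta>0$. Choose $r_0>0$ such that $\Omega(r)\ge Gr$ for $r\le r_0$, and take $0<\beta\le\min\{1,\Omega(r_0)\}$. Considering separately $|x'-\beta x|\le r_0$ and $|x'-\beta x|>r_0$, we get $\psi(\beta x)\ge\beta$.

Thus $g(\beta x,0)\ge\beta$, and convexity with $g(0)\le0$ gives $g(x,0)\ge1$. Since $x$ may be arbitrarily small, $g$ is discontinuous. ∎
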